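\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ones}{\vec{\mathbf{1}}}

\begin{document}

\title{Short Proofs for Latent-variable Private Information Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In latent-variable private information retrieval (LV-PIR), a user fetches one of $K$ equiprobable messages from a single database and must reveal nothing about an attribute $S$ that is correlated with the request. Samy, Attia, Tandon and Lazos proved three theorems for this model. They bounded the download cost by a search over partitions, and showed that this search gains nothing when the matrix relating $S$ to the request has full column rank. They also showed that cost $K/\rho$ is achievable, where $\rho$ is the greatest common divisor of the sizes of the groups of identical columns.

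We give self-contained proofs of all three theorems, each a few lines long. The first two are shortened forms of the original arguments. The third uses a different scheme: request the desired message and one random message from every other group. Its proof needs no posterior calculation, and it gives the stronger bound $P\le K/\rho$, where $P$ is the number of groups. When the distinct columns are linearly independent and answers are prefix-free, this cost is optimal.
\end{abstract}

\section{Introduction}

Suppose that Bob reads an article on a health portal. He does not mind the portal learning something about which article he wants, but he does not want it to learn anything about whether he has diabetes. Private information retrieval (PIR) \cite{chor,sunjafar} would protect him by hiding the request completely. With one database and perfect privacy, however, he would have to download every article.

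Samy, Attia, Tandon and Lazos \cite{samy} introduced LV-PIR to study this situation. Only a latent variable $S$ has to be hidden, and its dependence on the requested index $\theta$ is given by a public matrix $\bH$. For one database and a uniform request, they prove a general upper bound based on partitions, a limitation of that bound at full column rank, and an explicit bound for matrices with repeated columns. All three proofs go through a lemma on queries that leave $\theta$ uniform over the requested set. For repeated columns, this lemma leads them to sample the groups in proportion to their sizes, which is why a greatest common divisor appears.

To see that proportional sampling is unnecessary, let the portal hold three articles on cooking and two on insulin, and let articles of the same kind be equally informative about $S$. Bob requests the article he wants together with a random article of the other kind. Whichever kind he wants, the portal sees a uniformly random pair with one article of each kind. Bob downloads two articles, whereas proportional sampling requires all five.

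In this paper, we prove the three theorems of \cite{samy} under their original hypotheses and numbering, without using any result of that paper. The grouping theorem, which has the longest proof there, follows in a stronger form from Bob's strategy. For the other two theorems we claim only shorter arguments: the partition scheme is that of \cite{samy}, and its verification is essentially the same conditional probability, computed directly. We add a short converse for the case in which the distinct columns of $\bH$ are linearly independent.

The ideas we use have precedents. Obead and Kliewer \cite[Example~1]{obead} request one random message from each class in \emph{pliable} PIR, where any member of the desired class will do. Our step is to observe that a prescribed, uniformly distributed message can take the place of its group's random representative, and that doing so hides $S$. The construction is also an instance of the standard one behind the functional representation lemma \cite[p.~626]{elgamal}. Random subset queries that hide a correlated variable appear in ON-OFF privacy \cite{ye}, and the role of linearly independent columns is well known in the study of perfect privacy \cite{calmon,rassouli}. Finally, as we recall it, a sequel by the authors of \cite{samy} characterizes the optimal LV-PIR cost by an optimization over subset queries and gives two low-complexity schemes \cite{samy2}. We could not consult its text. Our comparisons of proofs are therefore with \cite{samy}, and we claim no priority for the bound $P$ or its converse.

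\section{Problem Formulation}

We use the model of \cite{samy}. One database (DB) stores $W=(W_1,\dots,W_K)$, consisting of independent uniform strings of $L$ bits. The requested index $\theta$ is uniform on $[1:K]$. The latent variable $S\in\{s_1,\dots,s_T\}$ is described by the $T\times K$ matrix $\bH$ with entries $h_{tk}=\Pr(S=s_t\mid\theta=k)$. Thus
\begin{equation}\label{eq:joint}
\Pr(S=s_t,\ \theta=k)=h_{tk}/K,
\end{equation}
and the prior distribution of $S$ is $\frac1K\bH\ones$, where $\ones$ is the all-ones vector.

The user forms a discrete query $Q$ from $\theta$ and private randomness, so that $S\to\theta\to Q$ is a Markov chain. The messages are independent of $(S,\theta,Q)$. The DB returns an answer $A$ that is a function of $(Q,W)$. A scheme has to meet two requirements.

\medskip
\noindent$\bullet$ \textbf{Correctness Constraint:} $H(W_k\mid Q,A,\theta=k)=0$ for every $k$.

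\smallskip
\noindent$\bullet$ \textbf{Latent-variable Privacy Constraint:} $I(S;Q,A)=0$.

\medskip
The cost of a scheme is the expected number of downloaded bits divided by $L$, where the expectation includes the choice of $\theta$. We write $D^*(\bH)$ for the infimum of the cost over all such schemes.

\section{Main Results}

\subsection{Privacy of Subset Queries}

Since $W$ is independent of $(S,Q)$,
\[
I(S;Q)\le I(S;Q,A)\le I(S;Q,W)=I(S;Q).
\]
So a scheme is private exactly when $Q$ is independent of $S$. In each scheme below, $Q$ is an unordered set of indices containing $\theta$, and the DB returns the messages indexed by $Q$. Such a scheme is correct and has cost $\mathbb{E}|Q|$. Only the independence of $Q$ and $S$ remains to be checked.

\subsection{The Exhaustive Search (ES) Bound}

Let $\vec b_{\cL}$ be the indicator vector of $\cL\subseteq[1:K]$. Call a partition of $[1:K]$ into nonempty blocks $\cL_1,\dots,\cL_\ell$ \emph{admissible} if
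\begin{equation}\label{eq:adm}
\frac{1}{|\cL_j|}\bH\,\vec b_{\cL_j}=\frac1K\bH\ones\qquad\text{for all } j.
\end{equation}
The partition with one block is always admissible. Let $D^{\mathrm{ES}}(\bH)$ be the minimum of $\frac1K\sum_j|\cL_j|^2$ over admissible partitions.

\begin{theorem}[{\cite[Theorem~1]{samy}}]\label{thm:es}
For every $\bH$, we have $D^*(\bH)\le D^{\mathrm{ES}}(\bH)$.
\end{theorem}

\begin{proof}
Fix an admissible partition and let $Q$ be the block containing $\theta$. By \eqref{eq:joint}, the left side of \eqref{eq:adm} is the distribution of $S$ given $\theta\in\cL_j$. Hence \eqref{eq:adm} says that $S$ is independent of $Q$. Block $\cL_j$ is sent with probability $|\cL_j|/K$, so $\mathbb{E}|Q|=\frac1K\sum_j|\cL_j|^2$.
\end{proof}

\begin{theorem}[{\cite[Theorem~2]{samy}}]\label{thm:rank}
If $\bH$ has full column rank, then $D^{\mathrm{ES}}(\bH)=K$.
\end{theorem}

\begin{proof}
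The map $\bH$ is injective, so \eqref{eq:adm} gives $\vec b_{\cL_j}/|\cL_j|=\ones/K$. The right side has no zero entry, so $\cL_j=[1:K]$.
\end{proof}

\subsection{A Low-complexity Scheme with One Message per Group}

Partition $[1:K]$ into groups $\cG_1,\dots,\cG_P$ by putting two indices together when their columns in $\bH$ are equal. Let $\rho=\gcd(|\cG_1|,\dots,|\cG_P|)$. The next theorem contains the bound $D^*(\bH)\le K/\rho$ of \cite[Theorem~3]{samy}.

\begin{theorem}\label{thm:group}
For every $\bH$, we have $D^*(\bH)\le P\le K/\rho$.
\end{theorem}

\begin{proof}
Let $Q$ consist of $\theta$ and one index from each other group, drawn uniformly and independently. Condition on any event $\{S=s_t,\ \theta\in\cG_p\}$ of positive probability. The probability \eqref{eq:joint} is the same for all $k\in\cG_p$, so $\theta$ is then uniform on $\cG_p$. Thus $Q$ consists of one independent uniform index from \emph{every} group, whatever $t$ and $p$ are. Hence $Q$ is independent of $S$, and the cost is $P$. Finally, each group has at least $\rho$ members, so $P\rho\le K$.
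\end{proof}

\begin{remark}[Comparison with the original proof]
The proof in \cite{samy} uses the lemma on uniform posteriors, passes to a reduced matrix, computes the prior and the posterior through it, and solves the resulting ratio equations in integers. The proof above needs none of these steps. Its bound is strictly smaller unless all groups have the same size, since $P\rho=K$ forces $|\cG_p|=\rho$ for all $p$.
\end{remark}

\begin{example}\label{ex:bob}
For Bob's portal, take
\[
\bH=\begin{bmatrix}0.2&0.2&0.2&0.7&0.7\\0.8&0.8&0.8&0.3&0.3\end{bmatrix},
\]
so that $\Pr(S=s_1)=0.4$. The groups have sizes $3$ and $2$, giving $K/\rho=5$. A block with $a$ indices from the first group and $b$ from the second satisfies \eqref{eq:adm} only if $2a=3b$, so $D^{\mathrm{ES}}(\bH)=5$ as well. Theorem~\ref{thm:group} gives cost $2$.

The query $\{1,4\}$, for instance, arises from $\theta=1$ with joint probability $\frac15\cdot\frac12$ and from $\theta=4$ with joint probability $\frac15\cdot\frac13$. The two indices therefore have posterior probabilities $\frac35$ and $\frac25$, and the posterior probability of $s_1$ is $\frac35(0.2)+\frac25(0.7)=0.4$. The posterior of $\theta$ is not uniform on the query, so this scheme lies outside the class treated in \cite{samy}.
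\end{example}

\begin{remark}[A deterministic scheme of cost exactly $K/\rho$]
The grouping scheme of \cite{samy} takes $|\cG_p|/\rho$ messages from each group and has cost $D^{\mathrm G}(\bH)=K/\rho$. It too has a short justification. Number the messages group by group, and request all indices congruent to $\theta$ modulo $\rho$. Each group is a run of consecutive integers whose length is a multiple of $\rho$, so each residue class contains exactly $|\cG_p|/\rho$ members of $\cG_p$. The residue classes thus satisfy \eqref{eq:adm} and have size $K/\rho$. This also shows that $D^{\mathrm{ES}}(\bH)\le K/\rho$.

Some such selection rule is needed, although the proof in \cite{samy} specifies only the counts. With groups $\{1,2,3,4\}$ and $\{5,6\}$, for example, always choosing the smallest possible companions of $\theta$ sends $\{1,2,6\}$ only when $\theta=6$, which leaks information about $S$.
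\end{remark}

The proofs of the three theorems are now complete. We close with a case in which one message per group is optimal. For this lower bound we make the usual convention that the possible answers to each query form a prefix-free set of binary strings, as they do when the query determines the answer length.

\begin{theorem}\label{thm:converse}
If the $P$ distinct columns of $\bH$ are linearly independent and answers are prefix-free, then $D^*(\bH)=P$. In particular, under this convention, full column rank implies $D^*(\bH)=K$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:group} gives $D^*(\bH)\le P$. Now take any correct and private scheme, and a query $q$ of positive probability. Let $\vec h_p$ be the common column of group $\cG_p$. By the Markov chain and privacy,
\[
\sum_{p=1}^P\Pr(\theta\in\cG_p\mid Q=q)\,\vec h_p=\sum_{p=1}^P\frac{|\cG_p|}{K}\,\vec h_p .
\]
By linear independence the coefficients agree, and so they are all positive. Hence each group contains an index $k_p$ with $\Pr(\theta=k_p,Q=q)>0$.

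Write $a_q(W)$ for the answer to $q$. Since $W$ is independent of $(\theta,Q)$, correctness implies that $a_q(W)$ determines each of $W_{k_1},\dots,W_{k_P}$. Its entropy is therefore at least $PL$ bits. The expected length of a prefix-free string is at least its entropy, so averaging over $q$ shows that the cost is at least $P$.
\end{proof}

\section{Discussion}

We gave short proofs of the three theorems of \cite{samy} for one database and equiprobable messages. The main simplification comes from dropping the requirement that all messages in a query look equally likely to the DB. It is then enough for the query to have the same distribution whichever group contains the request. One random message per group achieves this, and it improves the bound from $K/\rho$ to $P$.

Neither $P$ nor $D^{\mathrm{ES}}(\bH)$ is optimal for every matrix. Example~\ref{ex:bob} has $P=2$ and $D^{\mathrm{ES}}(\bH)=5$, whereas \cite[Example~3]{samy} has $P=4$ and $D^{\mathrm{ES}}(\bH)=2$. When the distinct columns are linearly dependent, a scheme may gain by using those dependencies, which the grouping argument ignores.

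\end{document}
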